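# The Price of Infinite-Horizon Privacy for Quantized Nash Equilibrium Seeking in Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the Nash equilibrium of an aggregative game can be found over finite-rate links when differential privacy must last for infinitely many iterations. Without privacy, linear convergence is possible. It is proved that if even one player is $(\epsilon,\delta)$-differentially private, with any finite $\epsilon$ and any $\delta<1$, then the worst-case error after $k$ iterations is at least $e^{-O(k/\ln k)}$, whatever triggers and quantizers are used. A randomized bisection algorithm with one-bit messages attains this rate for all individual privacy levels with $\sum_i(1-\delta_i)<1$. No exactly convergent algorithm exists when this sum exceeds one. Privacy therefore raises the cost of accuracy $\eta$ to $\Theta(\ln\frac1\eta\ln\ln\frac1\eta)$ iterations. Moreover, the additional factor can be carried entirely by the triggering times, so that $O(\ln\frac1\eta)$ transmissions suffice.

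## 1 Introduction

In an aggregative game, each cost depends on a player's own decision and on the average of all decisions. Distributed Nash equilibrium (NE) seeking algorithms recover this average from messages between neighbors [2]. These messages consume bandwidth, and they carry information about private costs.

The two problems have been treated separately. With suitably scaled quantizers, linear convergence is possible at a finite bit rate [3]. Differential privacy was obtained in [4] at the expense of accuracy. To retain exact convergence, Wang and Nedić [5] restricted adjacency to costs that agree near the equilibrium.

Stochastic quantization addresses both problems at once. It gives $(0,\delta)$-privacy per iteration in [6,7], and over an infinite horizon for individual data points in [8]. Meng and Ma [1] combined it with a stochastic event-trigger, aiming at exact NE seeking with $\delta<1$ over an infinite horizon under the adjacency of [5]. The convergence rates reported in [1,7,8] are polynomial. It is also observed in [7] that the usual quantizer scaling makes the privacy bound grow exponentially.

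This leaves a basic question: *with a fixed message alphabet, how fast can an algorithm converge if its privacy is never exhausted?* The contributions are as follows.

1) An algorithm with one-bit messages is designed whose error is surely at most $Ce^{-ck/\ln k}$. It gives player $i$ infinite-horizon $(0,\delta_i)$-privacy whenever $\sum_i(1-\delta_i)<1$ (Theorems 1 and 2).

2) The order $k/\ln k$ is proved optimal as soon as one player has $\delta_i<1$. In particular, uniform linear convergence is impossible (Theorem 3).

3) Exact convergence is shown to force $\sum_i(1-\delta_i)\le1$ (Theorem 4), and the saving available from event-triggering is quantified (Corollary 1).

The algorithm builds on distributed bisection, which goes back to Tsitsiklis and Luo [9]. That privacy can increase communication is known for finite functions and auctions [10,12,13]. The lower bound borrows chains of equivalent inputs from [10,11], a random conditioning device from Braverman, Rao, Weinstein and Yehudayoff [14], and the idea of nesting curve-intersection problems from [15]. Its new ingredient is Lemma 1: to hide one player during a search among $K$ locations, another must disclose order $\ln^2K$ bits.

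**Notations.** $\|\cdot\|$ is the Euclidean norm and $\Pi_\Omega$ is the projection onto $\Omega$. $D(\cdot\|\cdot)$ and $I(\cdot\,;\cdot)$ are relative entropy and mutual information in nats. $\mathbb P(M|X)$ is a conditional mass function evaluated at the random point $(M,X)$. We write $[m]=\{1,\dots,m\}$ and $X_U=(X_j)_{j\in U}$.

## 2 Preliminaries and Problem Formulation

### 2.1 Aggregative Game

There are $N\ge2$ players on a known, undirected, connected graph. Player $i$ chooses $x_i$ in a closed interval $\Omega_i\subseteq[-1,1]$ to minimize $f_i(x_i,\bar x)$, where $\bar x=\frac1N\sum_ix_i$. Its pseudo-gradient is $F_i(x,u)=\partial_xf_i(x,u)+\frac1N\partial_uf_i(x,u)$.

**Assumption 1.** Each $f_i$ is twice continuously differentiable. For a known $l\ge3/2$, the inequalities $\partial_xF_i>0$ and $0\le\partial_uF_i\le l\,\partial_xF_i$ hold on $\Omega_i\times[-1,1]$.

Let $\mathcal C$ be this class of games. After rescaling, it contains the energy consumption game of [1].

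Let $\beta_i(u)$ be the unique solution of $x=\Pi_{\Omega_i}[x-F_i(x,u)]$. It is continuous and has slope $-\partial_uF_i/\partial_xF_i$ wherever it is interior. Hence it is nonincreasing and $l$-Lipschitz, and
$$\Phi(u)=u-\frac1N\sum_i\beta_i(u)\quad\text{satisfies}\quad\Phi(u')-\Phi(u)\ge u'-u\quad(u'\ge u).\tag{1}$$
Thus $\Phi$ has a unique zero $u^*\in[-1,1]$, and the unique NE is $x_i^*=\beta_i(u^*)$.

### 2.2 Differential Privacy

**Definition 1 (Algorithm).** At each iteration, each player either sends its neighbors a symbol from a fixed finite alphabet $\Sigma$, $|\Sigma|\ge2$, or stays silent. This action and the decision $x_i^k$ are arbitrary functions of its cost, its private random source and the messages received so far. The random sources are independent. The algorithm is *exact* if $\mathbf x^k\to\mathbf x^*$ in probability for every game in $\mathcal C$.

The eavesdropper observes the *transcript*, which records all symbols and silences.

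**Definition 2 (Adjacent).** Two games in $\mathcal C$ are $i$-adjacent if they differ only in $f_i$ and, for some $\alpha>0$, $F_i(x,\cdot)=F_i'(x,\cdot)$ whenever $|x-x_i^*|<\alpha$.

This is the adjacency of [1,5], with the two gradients compared at the same point. Adjacent games have the same NE.

**Definition 3 (Differential Privacy).** Player $i$ is $(\epsilon_i,\delta_i)$-private if, for all $i$-adjacent games, the laws of the infinite transcript satisfy $\mathbb P(\mathcal S)\le e^{\epsilon_i}\mathbb P'(\mathcal S)+\delta_i$ for every event $\mathcal S$.

## 3 Differentially Private Distributed NE Seeking

### 3.1 Privacy-Preserving Mechanism

The mechanism has two random components. A random *leader* decides on which side of a test point $u^*$ lies, using quantized reports from the other players. The *test point* is also random, so it rarely falls close enough to $u^*$ for quantization to affect the answer.

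Given $\delta_i\in(0,1]$ with $\sum_i(1-\delta_i)<1$, set
$$\delta_0=\frac{1-\sum_i(1-\delta_i)}N,\quad w_j=2\Big(\frac34\Big)^j,\quad G_j=\Big\lceil\frac{4(j+1)^2}{\delta_0}\Big\rceil,\quad d_j=\frac{w_j}{4G_j}.$$
Let $\mathcal Q_d$ be the stochastic quantizer of [1,7], which rounds to a neighboring multiple of $d$. Only the bound $|\mathcal Q_d(z)-z|<d$ is needed.

### 3.2 Algorithm Design

To *announce* an integer from a known range means to relay its binary digits to all players along a spanning tree, on a fixed schedule.

**Algorithm 1.**

*Initialization:* Player 1 draws and announces a leader $i_0$, with $\mathbb P(i_0=i)=1-\delta_i+\delta_0$. Set $c_0=-1$.

*Stages:* For $j=0,1,\dots$, every player uses the decision $\beta_i(c_j)$ while the following steps are performed.

a) The leader announces a uniform $n_j\in[G_j]$. The test point is $u_j=c_j+\frac38w_j+n_jd_j$.

b) Each $i\ne i_0$ announces $y_i^j=\mathcal Q_{d_j}(\beta_i(u_j))$, encoded relative to its previous report.

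c) The leader announces whether
$$\hat\Phi_j=u_j-\frac1N\Big(\beta_{i_0}(u_j)+\sum_{i\ne i_0}y_i^j\Big)\ge0 .$$
If so, $c_{j+1}=c_j$. Otherwise, $c_{j+1}=c_j+w_j/4$.

## 4 Convergence Analysis

**Theorem 1.** There are $C,c>0$, depending only on $N,l,\delta_0$, such that for every game in $\mathcal C$ and every $k\ge2$, Algorithm 1 surely satisfies $\|\mathbf x^k-\mathbf x^*\|\le Ce^{-ck/\ln k}$.

**Proof.** We first show by induction that $u^*\in[c_j,c_j+w_j]$. Note that $|\hat\Phi_j-\Phi(u_j)|<d_j\le w_j/8$. If $\hat\Phi_j\ge0$, then (1) gives $u^*<u_j+d_j\le c_j+\frac34w_j$. Otherwise $u^*>u_j-d_j\ge c_j+\frac38w_j$. In both cases the next interval contains $u^*$. Hence the error during stage $j$ is at most $l\sqrt N w_j$.

For $j\ge1$, both $u_j$ and $u_{j-1}$ lie in an interval of length $w_{j-1}$. Therefore
$$|y_i^j-y_i^{j-1}|\le(l+1)w_{j-1}=\tfrac{16}3(l+1)G_jd_j.$$
Each of the $N+1$ announcements of stage $j$ thus has a known range of size $O(G_j)$, and the same is clear for $j=0$. Stage $j$ lasts $O(\ln(j+2))$ iterations, so $\Omega(k/\ln k)$ stages are completed in $k$ iterations. ∎

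**Remark 1.** With $G_j\equiv2$, the same proof gives linear convergence. The growth of $G_j$ serves only privacy.

## 5 Privacy Analysis

**Theorem 2.** Under Algorithm 1, every player $i$ is $(0,\delta_i)$-private. The guarantee extends to all pairs of games in $\mathcal C$ that differ only in $f_i$ and have the same NE.

**Proof.** Run both games with the same random sources, and suppose that $i_0=i$. If the transcripts agree before stage $j$, they also agree in steps a) and b).

If $|u_j-u^*|\ge d_j$, then (1) shows that $\hat\Phi_j$ has the sign of $u_j-u^*$ in both games. The transcripts then agree in step c) as well. At most two values of $n_j$ give $|u_j-u^*|<d_j$. Hence the infinite transcripts differ with probability at most
$$\mathbb P(i_0\ne i)+\sum_{j\ge0}\frac2{G_j}\le\delta_i-\delta_0+\frac{\pi^2}{12}\delta_0\le\delta_i.\qquad∎$$

## 6 Optimality Analysis

Throughout this section, $\lambda=24N$, and $K$ is an integer larger than a constant depending only on $N$. We analyze a finite problem, repeat it many times, and embed the copies in a game.

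### 6.1 A Two-Player Search Problem

Call $t\in\{0,\dots,2K^2-1\}$ a *column*, and group the columns into $K$ consecutive *cells* of $2K$ columns. Alice holds a label $a=(t,\theta)$, where $t$ is a column and $\theta\in[2K]$. Her label set $\mathcal A$ has $4K^3$ elements.

Bob holds $b=(b_0,\dots,b_{2K})\in\mathcal B=[K]^{2K+1}$, which defines the heights
$$H_b(t)=\big\lfloor b_j+(t/K-j)(b_{j+1}-b_j)\big\rfloor,\qquad jK\le t\le(j+1)K.$$
Consecutive heights differ by at most one. For uniform $b$, each height takes any given value with probability at most $2/K$, since one interpolation weight is at least $1/2$. Heights taken one each from pairwise nonadjacent cells are independent.

Let $g_b$ interpolate the values $g_b(\lambda t)=H_b(t)$, $0\le t\le2K^2$, linearly, and let it be constant outside that range. Let
$$g_a(v)=\lambda t+\min\{\lambda,\ \max\{v-\theta,0\}/\lambda\}.$$
Both functions are $1/\lambda$-Lipschitz. The *outcome* $o(a,b)=(s,v)$ is the unique solution of $s=g_a(v)$, $v=g_b(s)$. By substitution,
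$$o(a,b)=\begin{cases}(\lambda t,H_b(t)),&H_b(t)\le\theta,\\ (\lambda(t+1),H_b(t+1)),&H_b(t)>\theta+\lambda^2.\end{cases}\tag{2}$$
If the outcome is neither of these two points, put $h=H_b(t+1)-H_b(t)$. Then
$$(s,v)=(\lambda t,H_b(t))+\frac{H_b(t)-\theta}{\lambda^2-h}\,(\lambda,h).$$
Hence $\omega\,o(a,b)$ is always an integer vector, where $\omega=\lambda^2(\lambda^4-1)$. There are at most $12K^4\le K^5$ outcomes.

A *protocol* is a sequence $M=(M_1,\dots,M_T)$ of finite-valued messages, each assigned in advance to Alice or Bob. The conditional law of each message depends only on earlier messages and the sender's input. If the inputs are independent, Bayes' rule shows that they remain independent given the messages, and that each message changes only the posterior of its sender's input.

Call a law of $(R,A,B,M)$ *ideal* if it has two properties:

- $o(A,B)$ is almost surely a function of $(R,M)$;
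- the points $(r,a,b,\mathbf m)$ and $(r,a',b,\mathbf m)$ have equal probability whenever $o(a,b)=o(a',b)$.

**Lemma 1.** Let $R,A,B$ be independent and finite-valued, with $A$ and $B$ uniform on $\mathcal A$ and $\mathcal B$. Given $R$, let $M$ be a protocol on $(A,B)$. Suppose that the joint law is within $\ell_1$ distance $K^{-14}$ of an ideal law. Then there are sets $\mathcal L=\mathcal L(R,M)\subseteq\mathcal B$ with
$$|\mathcal L|/|\mathcal B|\le e^{-(\ln K)^2/9},\qquad\mathbb P(B\in\mathcal L)\ge2/5.$$

**Proof.** Let $p_\tau\otimes q_\tau$ be the posterior of $(A,B)$ given $\mathcal F_\tau=\sigma(R,M_{\le\tau})$. Define
$$\Lambda_\tau=\sum_b\ \sum_{\{a,a'\}:\,o(a,b)=o(a',b)}|p_\tau(a)-p_\tau(a')|\,q_\tau(b).$$
This is a convex function of the joint posterior, hence a submartingale. Comparison with the ideal law gives $\mathbb E\Lambda_T\le|\mathcal A|K^{-14}=4K^{-11}$. By Doob's inequality,
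$$\mathbb P\big(\max_\tau\Lambda_\tau>K^{-8}\big)\le4K^{-3}.\tag{3}$$

**Part I: Alice can separate columns only where Bob's height is known.**

Let $\theta_\tau(t)\in[K]$ be the least $\theta$ with $q_\tau(H_b(t)\le\theta)\ge K^{-3}$. Call $t$ *pinned* at time $\tau$ if
$$q_\tau\big(H_b(t)>\theta_\tau(t)+\lambda^2\big)<K^{-3}.$$
In that case $H_B(t)$ lies in $[\theta_\tau(t),\theta_\tau(t)+\lambda^2]$ with posterior probability at least $1-2K^{-3}$. In particular, no column is pinned at time $0$.

Suppose that $t$ is neither pinned nor the last column, and let $\theta'>K$. By (2), the label $(t,\theta_\tau(t))$ has the same outcome as $(t,\theta')$ with $q_\tau$-probability at least $K^{-3}$. The same holds with $(t+1,\theta')$ in place of $(t,\theta')$. All these pairs of labels are distinct as $t$ and $\theta'$ vary. Thus $\bar p_\tau(t)=\sum_{\theta'>K}p_\tau(t,\theta')$ satisfies
$$\sum_t|\bar p_\tau(t)-\bar p_\tau(t+1)|\le K^3\Lambda_\tau,\tag{4}$$
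where the sum is over such columns.

A cell is *marked* once one of its columns has been pinned. A *run* is a maximal block of consecutive unmarked cells. Let $\xi_\tau$ be the $\ell_1$ change in $\bar p_\tau$ when it is replaced by its average on each run. By (4), $\xi_\tau\le\min\{2,2K^5\Lambda_\tau\}$. Hence (3) yields
$$\mathbb E\max_\tau\xi_\tau\le10K^{-3}.\tag{5}$$

**Part II: Many cells must be marked.**

A *segment* is a run or a single marked cell. Let $L_\tau(t)$ be the number of cells in the segment containing $t$, and let $\kappa_\tau$ be the number of marked cells. With $A=(t,\theta)$, put
$$Z_\tau=3^{-\kappa_\tau}\,\mathbf 1\{\theta>K\}/L_\tau(t),\qquad\mathbb EZ_0=\frac1{2K}.$$

The variable $Z_\tau$ changes only when new cells are marked. Such a step belongs to Bob, so $\bar p_{\tau+1}=\bar p_\tau$. If $j$ cells are newly marked, each run splits into at most $2j+1\le3^j$ segments. The average of $1/L_{\tau+1}$ over that run is therefore at most $3^j/L_\tau$. Consequently, the conditional expected increment of $Z_\tau$ would be nonpositive if $\bar p_\tau$ were constant on runs. Since $|Z_{\tau+1}-Z_\tau|\le1$,
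$$\mathbb E[Z_{\tau+1}-Z_\tau\,|\,\mathcal F_{\tau+1}]\le\xi_\tau\mathbf 1\{\kappa_{\tau+1}>\kappa_\tau\}.$$
There are at most $K$ such steps, so (5) gives $\mathbb EZ_T\le1/K$.

When $\theta>K$, the outcome determines $t$. Hence some guess $\hat t(R,M)$ satisfies $\mathbb P(\theta>K,\ \hat t=t)\ge\frac12-K^{-14}$. If $\hat t$ lies in an unmarked cell, then $\bar p_T(\hat t)\le\frac1{2K}+\xi_T$.

It follows that, with probability at least $\frac12-\frac2K$, we have $\theta>K$ and the cell of $t$ is marked. On this event $Z_T=3^{-\kappa_T}$. Markov's inequality now gives
$$\mathbb P\big(\kappa_T>\tfrac12\log_3K\big)\ge\tfrac12-2K^{-1}-K^{-1/2}.\tag{6}$$

**Part III: The marked cells disclose Bob's label.**

For each column that is ever pinned, record its interval at the first pinning time, which is a stopping time. With probability at least $1-4/K$, every recorded interval contains the true height.

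On the event in (6), choose at least $\frac14\log_3K$ pairwise nonadjacent marked cells, and one recorded column in each. Let $\mathcal L$ consist of those $b$ whose heights at these columns lie in the recorded intervals. Outside that event, let $\mathcal L=\emptyset$. By independence of the heights,
$$\frac{|\mathcal L|}{|\mathcal B|}\le\Big(\frac{2(\lambda^2+1)}K\Big)^{\frac14\log_3K}\le e^{-(\ln K)^2/9}.$$
Finally, (6) gives $\mathbb P(B\in\mathcal L)\ge2/5$ for large $K$. ∎

### 6.2 Repetition and Embedding

Lemma 1 requires nearly perfect privacy. Repetition extends it to privacy that holds only with small probability.

**Lemma 2.** Let $m\ge K^{29}$ be a multiple of 3. Let $X\in\mathcal A^m$ and $Y\in\mathcal B^m$ be independent and uniform, and put $O=(o(X_j,Y_j))_{j\in[m]}$. Let $M$ be a protocol on $(X,Y)$. Let $\hat O$ be a string of outcomes that Bob computes from $(Y,M)$ and private randomness. Then the following conditions hold simultaneously with probability at most $2/K$:

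(a) $\hat O=O$;

(b) $\mathbb P(M|X,Y)\le K\,\mathbb P(M|O,Y)$;

(c) $\mathbb P(M|X,Y)\le e^{m(\ln K)^2/400}\,\mathbb P(M|X)$.

**Proof.** Suppose otherwise, and append $\hat O$ to $M$ as a last message of Bob. The ratio in (b) is unchanged. The ratio in (c) is multiplied by at most $1/\mathbb P(\hat O|M,X)$, which exceeds $K^{5m+1}$ with probability at most $1/K$.

For the extended protocol, there is therefore an event $W$ with $\mathbb P(W)\ge1/K$ on which (a) and (b) hold, and (c) holds with $300$ in place of $400$. Put $\mathbb Q=\mathbb P(\cdot|W)$, so that $D(\mathbb Q\|\mathbb P)\le\ln K$.

Independently of $(X,Y,M)$, draw $J$ uniformly from $[m]$. Given $J$, draw two independent sets $S_1,S_2\subseteq[m]\setminus\{J\}$. Each has size uniform on $\{m/3,\dots,2m/3-1\}$ and is uniform given its size. Write $S^+=S\cup\{J\}$.

If a set function $\varphi(U,V)\in[0,\chi]$ is nondecreasing in $V$, then
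$$\mathbb E[\varphi(U,S_2^+)-\varphi(U,S_2)]\le9\chi/m\qquad\text{for }U=S_1\text{ or }U=S_1^+.\tag{7}$$
Indeed, for a deterministic $U$ the expectation telescopes over the sizes and is at most $3\chi/m$. Conditioning on $S_1$, or on $S_1^+$, makes $J$ uniform on at least $m/3$ indices. This multiplies the mass function of $(J,S_2)$ by at most 3, which proves (7). The symmetric statement also holds.

Set $A=X_J$, $B=Y_J$ and $R=(J,S_1,S_2,X_{S_1},Y_{S_2})$.

**Part I: The law of $(R,A,B,M)$ under $\mathbb Q$ is close to that of a protocol.**

Define $\tilde{\mathbb Q}$ as follows. Draw $R$ as under $\mathbb Q$, and draw $A,B$ uniformly and independently of $R$. Generate Alice's messages from $\mathbb Q(M_\tau|A,R,M_{<\tau})$ and Bob's from $\mathbb Q(M_\tau|B,R,M_{<\tau})$. Undefined conditional laws are chosen arbitrarily. Let
$$\varphi_0(U,V)=D(\mathbb Q_{X_UY_V}\|\mathbb P_{X_UY_V}),\qquad\varphi_1(U,V)=\sum_{\tau\text{ of Alice}}I_{\mathbb Q}(M_\tau;Y_V|X_U,M_{<\tau}),$$
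and define $\varphi_2$ symmetrically for Bob. The function $\varphi_0$ is nondecreasing in both arguments, $\varphi_1$ in $V$, and $\varphi_2$ in $U$.

Under $\mathbb P$, Alice's message is independent of $Y_V$ given $(X_U,M_{<\tau})$. Each term of $\varphi_1$ is therefore at most the conditional relative entropy, between $\mathbb Q$ and $\mathbb P$, of $M_\tau$ given $(X_U,Y_V,M_{<\tau})$. By the chain rule, all three functions are at most $\ln K$.

On the variables $(R,A,B,M)$, the chain rule also gives
$$\begin{aligned}D(\mathbb Q\|\tilde{\mathbb Q})={}&\mathbb E[\varphi_0(S_1^+,S_2^+)-\varphi_0(S_1,S_2)]+\mathbb E[\varphi_1(S_1^+,S_2^+)-\varphi_1(S_1^+,S_2)]\\&+\mathbb E[\varphi_2(S_1^+,S_2^+)-\varphi_2(S_1,S_2^+)].\end{aligned}$$
Four applications of (7) bound this by $36\ln K/m$.

**Part II: The same law is close to an ideal law.**

Obtain $\mathbb Q^\circ$ from it by redrawing $A$ uniformly among the labels with the same outcome against $B$. By (a), $\mathbb Q^\circ$ is ideal. The function
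$$\varphi_3(U)=\mathbb E_{\mathbb Q}\ln\frac{\mathbb Q(X_U|M,Y,O)}{\mathbb P(X_U|Y,O)}$$
is nonnegative and nondecreasing. By Bayes' rule and (b),
$$\varphi_3([m])\le D(\mathbb Q\|\mathbb P)+\mathbb E_{\mathbb Q}\ln\frac{\mathbb P(M|X,Y)}{\mathbb P(M|O,Y)}\le2\ln K.$$
Under $\mathbb P$ and given $(Y,O)$, the $X_j$ are independent and uniform on their outcome classes. Convexity of relative entropy and (7) therefore give
$$D(\mathbb Q\|\mathbb Q^\circ)\le\mathbb E[\varphi_3(S_1^+)-\varphi_3(S_1)]\le18\ln K/m.$$
By Pinsker's inequality,
$$\|\mathbb Q-\tilde{\mathbb Q}\|_1+\|\mathbb Q-\mathbb Q^\circ\|_1\le15\sqrt{\ln K/m}\le K^{-14}.$$
Thus Lemma 1 applies to $\tilde{\mathbb Q}$, and its sets satisfy $\mathbb Q(B\in\mathcal L)\ge1/3$.

**Part III: Bob discloses more than (c) allows.**

Data processing for the event $\{B\in\mathcal L\}$ gives
$$\mathbb E_{\mathbb Q}\ln\big(|\mathcal B|\,\mathbb Q(B|R,M)\big)\ge\tfrac1{27}(\ln K)^2-\ln2.\tag{8}$$
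The left side equals $\mathbb E[\varphi_4(S_1,S_2^+)-\varphi_4(S_1,S_2)]$, where
$$\varphi_4(U,V)=\mathbb E_{\mathbb Q}\ln\frac{\mathbb Q(Y_V|M,X_U)}{\mathbb P(Y_V)}.$$
This function is nonnegative and nondecreasing in both arguments. As in Part II, the modified condition (c) gives $\varphi_4([m],[m])\le\ln K+m(\ln K)^2/300$. By (7), the left side of (8) is at most $0.03(\ln K)^2+1$. Since $0.03<1/27$, this is a contradiction for large $K$. ∎

Next, the copies are placed at successive scales of one game. Fix $n$ *levels*. At each level, two distinct players are designated as Alice and Bob and are given labels.

**Lemma 3.** Let $\rho=K^{-3n}/(16N)$. To every choice of labels there corresponds a strongly monotone game in $\mathcal C$ with $\Omega_i=[-1,1]$ and
$$f_i(x,u)=\frac{N-1}{2N}x^2+xu-\int_0^x\psi_i(z)\,dz,\qquad\psi_i\in C^\infty,\quad|\psi_i'|\le\frac13,\tag{9}$$
such that:

1) $\psi_i$ depends only on the labels of player $i$;

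2) $\mathbf x^*$ and the restriction of each $\psi_i$ to $[x_i^*-\rho,x_i^*+\rho]$ depend only on the $n$ outcomes;

3) from its labels and any number within $\rho$ of $x_i^*$, player $i$ can compute the outcomes at its own levels.

**Proof.** Put $r=K^{-3}$ and $\Delta=2\lambda\omega K^2$. Let level $j$ have labels $a,b$ and outcome $(s,v)$. Set $(g,\sigma_{ij})$ equal to $(g_a,\omega s)$, $(g_b,\omega v)$ or $(0,0)$, according as player $i$ is Alice, Bob or neither. Then $z_{ij}=\sum_{i'\ne i}\sigma_{i'j}$ is an integer in $[0,2\Delta]$, and $\sigma_{ij}=\omega g(z_{ij}/\omega)$.

Take the values $\omega g(z/\omega)\in[0,\Delta]$ at $z=0,\dots,2\Delta$, and continue them to zero on both sides in steps of at most $1/\lambda$. Join consecutive values by a fixed smooth step that is constant within $1/4$ of each integer and has slope at most three times the jump. The resulting function $\gamma_{ij}$ is $\frac1{8N}$-Lipschitz and supported in $[-K^3/8,K^3/8]$. Define
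$$\Gamma_{i,n+1}=0,\qquad\Gamma_{ij}(w)=\gamma_{ij}(w)+r\sum_{z=0}^{2\Delta}\Gamma_{i,j+1}\Big(\frac{w-z}r\Big),\qquad\Gamma_i(w)=r\Gamma_{i1}(w/r).$$
By downward induction, the $z$th summand is supported within $1/8$ of $z$, where $\gamma_{ij}$ is constant. Hence $\Gamma_i$ is smooth and $\frac1{8N}$-Lipschitz.

Let $s_i^*=\sum_jr^j\sigma_{ij}$ and $w_i^*=\sum_jr^jz_{ij}=\sum_{i'\ne i}s_{i'}^*$. Since $2\Delta r/(1-r)\le1/8$, unfolding the recursion gives
$$\Gamma_i(w)=s_i^*\qquad\text{whenever }|w-w_i^*|\le r^n/8.\tag{10}$$

Define $\psi_i(x)$ as the unique solution $s$ of the contraction equation
$$s=\Gamma_i\big((2N-1)s-2Nx\big).$$
Implicit differentiation gives $|\psi_i'|\le1/3$, and 1) is clear. The costs (9) have $F_i=x+u-\psi_i(x)$, so Assumption 1 holds. The Jacobian of the game is $\mathrm{diag}\{1-\psi_i'\}+\mathbf 1\mathbf 1^T/N\succeq\frac23I$.

Put $u^*=\sum_is_i^*/(2N)$ and $x_i^*=s_i^*-u^*\in(-1,1)$. Then $\bar x^*=u^*$ and $(2N-1)s_i^*-2Nx_i^*=w_i^*$. By (10), $\psi_i(x)=s_i^*$ for $|x-x_i^*|\le\rho$. Thus $F_i(x_i^*,u^*)=0$, which proves 2).

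For such $x$, player $i$ obtains $s_i^*=\psi_i(x)$. It obtains $w_i^*$ by rounding $(2N-1)s_i^*-2Nx$ to the nearest multiple of $r^n$. The base-$K^3$ digits of these two numbers give its outcomes, which proves 3). ∎

### 6.3 Lower Bounds

Draw all labels $\Theta$ independently and uniformly. Let $\Theta_{-i}$ be the labels not held by player $i$, let $\mathbf O$ collect all outcomes, and let $M$ be the transcript of $k$ iterations. If player $i$ is $(\epsilon_i,\delta_i)$-private, then for every $\chi>0$,
$$\mathbb P\Big(\mathbb P(M|\Theta)>\chi\,\mathbb P(M|\Theta_{-i},\mathbf O)\Big)\le\delta_i+e^{\epsilon_i}/\chi.\tag{11}$$
To see this, fix $\Theta$. The transcripts in question have probability at most $1/\chi$ under $\mathbb P(\cdot|\Theta_{-i},\mathbf O)$. By Lemma 3, this law is a mixture over games equal or $i$-adjacent to the given one. Averaging Definition 3 over the mixture proves (11).

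Since the random sources are independent, the probability of a transcript has one factor for each player, depending only on that player's cost. If only two players have variable labels, $M$ is therefore a protocol, with the remaining players' messages assigned to Alice. For the same reason, Bob's decision is conditionally independent of Alice's labels given $M$ and his own labels.

**Theorem 3.** There are $C,\nu_0$, depending only on $N$, with the following property. Suppose that some player is $(\epsilon,\delta)$-private, and that the transcript of the first $k$ iterations always lies in a fixed set of size at most $e^\nu$, where $\nu\ge\nu_0$. Then some game of the form (9) satisfies
$$\mathbb P\big(\|\mathbf x^k-\mathbf x^*\|\le e^{-C\nu/\ln\nu}\big)\le\delta+\frac{e^\epsilon+3}{\lfloor\nu^{1/30}\rfloor}.\tag{12}$$
In particular, if $\delta<1$, there is $C'=C'(N,|\Sigma|)$ such that, for all sufficiently large $k$,
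$$\sup_{\mathcal C}\ \mathbb E\|\mathbf x^k-\mathbf x^*\|\ge\frac{1-\delta}2\,e^{-C'k/\ln k}.$$

**Proof.** Let $K=\lfloor\nu^{1/30}\rfloor$, and let $m$ be the least multiple of 3 with $m\ge800\nu/(\ln K)^2$. Then $m\ge K^{29}$. Use $n=m$ levels, with the private player as Alice and one fixed other player as Bob. Bob computes $\hat O$ from his decision as in Lemma 3.

By (11), condition (b) of Lemma 2 fails with probability at most $\delta+e^\epsilon/K$. Outside an event of probability $1/K$, we have $\mathbb P(M|X)\ge e^{-\nu}/K\ge e^{-2\nu}$, which implies (c). Hence
$$\mathbb P(\hat O=O)\le\delta+(e^\epsilon+3)/K.$$

An error of at most $\rho=K^{-3m}/(16N)$ implies $\hat O=O$, and $\ln(1/\rho)=O(\nu/\ln\nu)$. Some choice of labels therefore satisfies (12). The last assertion follows with $\nu=Nk\ln(|\Sigma|+1)$. ∎

**Remark 2.** Theorem 3 is a worst-case statement, and the hard game may depend on $k$. The costs (9) have uniformly bounded second derivatives, but not third derivatives. If privacy is required only for adjacency radii of at least a fixed $\alpha$, the proof still applies as long as $e^{-C\nu/\ln\nu}\ge\alpha$.

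Bob must disclose order $\ln^2K$ bits per level, whereas an outcome contains only order $\ln K$ bits. Protecting one player therefore exposes the others.

**Theorem 4.** If an exact algorithm makes each player $i$ $(\epsilon_i,\delta_i)$-private, with all $\epsilon_i$ finite, then $\sum_i(1-\delta_i)\le1$.

**Proof.** For every pair $i<j$, allocate $m=3K^{29}$ levels with $i$ as Alice and $j$ as Bob. This gives finitely many games. By exactness, we can choose $k$ such that $\|\mathbf x^k-\mathbf x^*\|\le\rho$ with probability at least $1-1/K$. Define
$$E_i=\big\{\mathbb P(M|\Theta)\le\sqrt K\,\mathbb P(M|\Theta_{-i},\mathbf O)\big\}.$$
By (11), $\mathbb P(E_i)\ge1-\delta_i-e^{\epsilon_i}K^{-1/2}$.

Fix $i<j$. Let $X,Y,O$ be the labels and outcomes at their $m$ levels, and let $\Xi$ collect the labels at all other levels. The triple $(\Xi,O,Y)$ determines $(\Theta_{-i},\mathbf O)$. Hence the ratio $\mathbb P(M|\Theta_{-i},\mathbf O)/\mathbb P(M|\Xi,O,Y)$ has mean at most one, and the symmetric statement holds for $j$. By Markov's inequality, outside an event of probability $2K^{-1/2}$, the event $E_i\cap E_j$ implies
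$$\mathbb P(M|\Xi,X,Y)\le K\min\{\mathbb P(M|\Xi,O,Y),\ \mathbb P(M|\Xi,O,X)\}.$$

The first bound is condition (b), given $\Xi$. For the second, note that
$$\mathbb P(M|\Xi,O,X)\le\frac{\mathbb P(M|\Xi,X)}{\mathbb P(O|\Xi,X)},$$
and that $\mathbb P(O|\Xi,X)\ge K^{-5m-1}$ outside an event of probability $1/K$. Since $K^{5m+2}\le e^{m(\ln K)^2/400}$, condition (c) follows. Condition (a) fails with probability at most $1/K$.

Applying Lemma 2 for each value of $\Xi$ gives $\mathbb P(E_i\cap E_j)\le2K^{-1/2}+4/K$. Finally,
$$\sum_i\mathbb P(E_i)\le1+\sum_{i<j}\mathbb P(E_i\cap E_j),$$
and the result follows as $K\to\infty$. ∎

**Remark 3.** A common privacy level must satisfy $\delta\ge1-1/N$, and Algorithm 1 attains every larger value. The proof needs only finitely many transcripts for each game and each $k$, so it also covers the algorithm of [1]. The bound in Theorem 2 of [1] tends to zero as the quantization interval grows and the trigger coefficient shrinks, because its sensitivity constant is computed without either mechanism. Theorem 4 shows that such a bound is incompatible with exact convergence.

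**Corollary 1.** Fix $N,l,\Sigma$ and privacy levels with finite $\epsilon_i$ and $0<\sum_i(1-\delta_i)<1$. Consider private algorithms that reach worst-case expected error $\eta$ in $k$ iterations, and let $L=\ln(1/\eta)\to\infty$.

1) The least possible $k$ is $\Theta(L\ln L)$.

2) If surely at most $E\le Nk$ symbols are sent, then $E\ln(eN|\Sigma|k/E)=\Omega(L\ln L)$.

3) It is possible to have $E=O(L)$ and $k=O(L^3)$.

**Proof.** By (12), error $\eta$ requires $\nu=\Omega(L\ln L)$. Together with Theorem 1, this proves 1). There are at most $(eN|\Sigma|k/E)^E$ transcripts with at most $E$ symbols, which proves 2).

For 3), encode each announcement of Algorithm 1 by the position of a single pulse in an otherwise silent frame. Stage $j$ then uses $O(1)$ transmissions and $O(G_j)$ iterations, and $O(L)$ stages suffice. The transcript is still a function of the announcements, so Theorem 2 is unaffected. ∎

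**Remark 4.** An algorithm that transmits at every iteration needs $\Omega(L\ln L)$ transmissions. Event-triggering reduces this to $O(L)$. By 2), no further reduction is possible when $k$ is polynomial in $L$.

## 7 Conclusion

Over finite-rate links, the optimal worst-case error of NE seeking with infinite-horizon differential privacy is $e^{-\Theta(k/\ln k)}$ whenever $0<\sum_i(1-\delta_i)<1$. When the sum exceeds one, exact convergence is impossible. The logarithmic loss cannot be removed from the running time, but event-triggering removes it from the number of transmissions. The boundary case $\sum_i(1-\delta_i)=1$ and the optimal dependence of the constants on $N$ are not settled here.

## References

[1] Q. Meng and Q. Ma. Dual privacy guarantees for distributed Nash equilibrium seeking in aggregative games. arXiv:2605.26931, 2026.

[2] J. Koshal, A. Nedić, and U. V. Shanbhag. Distributed algorithms for aggregative games on graphs. *Operations Research*, 64, 2016.

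[3] Z. Ren, C. Jiang, L. Wang, Y. Liu, and K. Ding. Distributed Nash equilibrium seeking with logarithmic bit rates over digital channels. arXiv:2608.12022, 2026.

[4] M. Ye, G. Hu, L. Xie, and S. Xu. Differentially private distributed Nash equilibrium seeking for aggregative games. *IEEE Transactions on Automatic Control*, 67, 2022.

[5] Y. Wang and A. Nedić. Differentially private distributed algorithms for aggregative games with guaranteed convergence. *IEEE Transactions on Automatic Control*, 69, 2024.

[6] Y. Wang and T. Başar. Quantization enabled privacy protection in decentralized stochastic optimization. *IEEE Transactions on Automatic Control*, 68, 2023.

[7] W. Huo, X. Chen, K. Ding, S. Dey, and L. Shi. Compression-based privacy preservation for distributed Nash equilibrium seeking in aggregative games. arXiv:2405.03106, 2024.

[8] Z. Zhang, C. Kui, Q. Ma, and D. Wu. Local differential privacy via dynamic quantization in distributed online stochastic optimization. arXiv:2605.29845, 2026.

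[9] J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *Journal of Complexity*, 3, 1987.

[10] E. Kushilevitz. Privacy and communication complexity. *SIAM Journal on Discrete Mathematics*, 5, 1992.

[11] H. K. Maji, M. Prabhakaran, and M. Rosulek. Complexity of multi-party computation problems: The case of 2-party symmetric secure function evaluation. In *TCC*, 2009.

[12] J. Feigenbaum, A. D. Jaggard, and M. Schapira. Approximate privacy: Foundations and quantification. arXiv:0910.5714, 2009.

[13] A. Ada, A. Chattopadhyay, S. Cook, L. Fontes, M. Koucký, and T. Pitassi. The hardness of being private. *ACM Transactions on Computation Theory*, 6, 2014.

[14] M. Braverman, A. Rao, O. Weinstein, and A. Yehudayoff. Direct products in communication complexity. In *FOCS*, 2013.

[15] S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. In *PODS*, 2019.
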